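\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence analysis for\\ adaptive first-order gradient methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods can be tuned without knowing the strong convexity parameter by feeding an estimate of the convergence rate back into the step size or the momentum. Hu, Pollock, Xue, and Zhu analyzed this feedback for quadratic problems whose Hessian has smallest eigenvalue $\mu$ and largest eigenvalue at most $1$. For Nesterov's method with the spectral radius as the estimate, they proved that the estimates never exceed the gradient descent rate $1-\mu$ and converge to the accelerated rate $1-\sqrt{\mu}$. We give a short algebraic proof. The main observation is that the value of the characteristic polynomial at $1$ bounds the spectral radius from both sides. The proof needs no formula for the roots, no derivatives, and no case distinction on the initial estimate. The corresponding limit theorem for gradient descent reduces to one use of the triangle inequality. We also recover their results on residual ratios and extend the bound for Nesterov's method from spectral radii to the iterates.
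\end{abstract}

\section{Introduction}
A basic model for the study of first-order methods is the quadratic problem
\begin{equation}\label{problem}
 \min_{\bm x\in\mathbb R^n} f(\bm x)=\frac12\bm x^TA\bm x-\bm b^T\bm x,
\end{equation}
with $A$ symmetric positive definite. The smallest eigenvalue $\mu$ of $A$ measures the strong convexity of $f$, and the largest eigenvalue $L$ measures its smoothness. With their classical parameters, gradient descent (GD) and the Nesterov accelerated gradient method (NAG) have asymptotic rates $\frac{L-\mu}{L+\mu}$ and $1-\sqrt{\mu/L}$ on this problem. Both parameter choices require $\mu$, which is usually much harder to estimate than $L$.

There are several ways around this difficulty. O'Donoghue and Cand\`es \cite{OC} restart NAG when its iterates indicate too much momentum. Malitsky and Mishchenko \cite{MM} choose step sizes from local curvature. Wang et al.\ \cite{WBCCS} use running curvature estimates to reach the optimal constant step size on quadratics. Li and Wang \cite{LW} prove that NAG converges linearly for every constant momentum in $[0,1)$. Building on the dynamic power iteration of \cite{APZ}, Hu, Pollock, Xue, and Zhu \cite{HPXZ} write the classical parameters as functions of the convergence rate and substitute a running estimate $\rho_k$ for that rate.

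We take the main theorem of \cite{HPXZ} to be its acceleration result, Theorem~2.8 together with Lemma~2.7: if $L\le1$ and $\rho_k$ is the spectral radius of the current NAG iteration matrix, then
\[
 0\le\rho_k\le 1-\mu\qquad\text{and}\qquad\lim_{k\to\infty}\rho_k=1-\sqrt\mu.
\]
The proof given there is the only one we know of. It solves the characteristic equation, differentiates the larger root with respect to the eigenvalue and to the momentum, and determines the signs of both derivatives. It then treats two ranges of initial estimates by monotone convergence.

In this work, we replace that analysis by the identity $(1-\theta)(1-\theta')=\lambda$ for the two characteristic roots belonging to an eigenvalue $\lambda$ of $A$. At $\lambda=\mu$, one factor has modulus at most $\sqrt\mu$, which bounds the spectral radius from below. For real roots, each factor is at least $\lambda$, which bounds them from above. After one update the estimates therefore lie in an interval on which their error contracts. The use of the value at $1$ for lower bounds comes from Arjevani, Shalev-Shwartz, and Shamir \cite{ASS}, and the spectrum of NAG with fixed momentum is well understood \cite{DH,OC}. The algorithms and their convergence theorems are due to \cite{HPXZ}. Our contribution is the shorter route to those theorems. We prove every theorem and lemma of \cite{HPXZ}, using none of them as input.

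Section~\ref{sec:alg} recalls the algorithms and gives the proofs, first for GD and then for NAG. The proof of the main theorem is contained in Section~\ref{sec:nag} and is independent of the results on GD. Section~\ref{sec:conc} concludes and describes what the analysis does not cover.

\section{Adaptive Algorithms}\label{sec:alg}
As in \cite{HPXZ}, we scale \eqref{problem} so that $L\le1$. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\bm r_k=\bm b-A\bm x_k$ for the residual. The classical rates of GD and NAG, with $L$ replaced by $1$, are denoted by
\[
 \bar\rho:=\frac{1-\mu}{1+\mu}\qquad\text{and}\qquad\hat\rho:=1-\sqrt\mu.
\]
The benchmark is the rate $\|I-A\|=1-\mu$ of GD with step size $1$, which is the step size $1/L$ when the scaling is exact.

If $\mu=1$, then $A=I$, both algorithms below solve the problem in one step, and all estimates are zero. We therefore assume $\mu<1$. An algorithm that uses residual ratios stops when a residual vanishes.

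\subsection{Adaptive Gradient Descent}
The step size $2/(1+\mu)$ equals $1+\bar\rho$. Substituting an estimate for $\bar\rho$ gives Algorithm~\ref{alg:gd}.

\begin{algorithm}[H]
\caption{Adaptive GD \cite{HPXZ}}\label{alg:gd}
\begin{algorithmic}[1]
\STATE Choose $\bm x_0$ and set $\alpha_1=1$.
\FOR{$k=1,2,\dots$}
\STATE $\bm x_k=\bm x_{k-1}+\alpha_k\bm r_{k-1}$
\STATE Form an estimate $\rho_k$ and set $\alpha_{k+1}=1+\rho_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The residuals obey $\bm r_{k}=(I-\alpha_kA)\bm r_{k-1}$. Since $A$ is symmetric, for $t\ge0$ we have
\begin{equation}\label{phi}
 \phi(t):=\|I-(1+t)A\|=\rho\big(I-(1+t)A\big)=\max\{1-\mu(1+t),\ L(1+t)-1\}.
\end{equation}
The second entry of the maximum is at most $t$, and the first equals $t$ at $t=\bar\rho$. Hence $\phi(\bar\rho)=\bar\rho$, and the reverse triangle inequality gives
\begin{equation}\label{lip}
 |\phi(t)-\bar\rho|=|\phi(t)-\phi(\bar\rho)|\le\|(t-\bar\rho)A\|=L|t-\bar\rho|.
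\end{equation}
This settles the case in which the estimate is the spectral radius.

\begin{theorem}[{\cite[Theorem 2.1]{HPXZ}}]\label{thm:gd}
Take $\rho_k=\rho(I-\alpha_kA)$ in Algorithm~\ref{alg:gd}. Then $|\rho_{k+1}-\bar\rho|\le L|\rho_k-\bar\rho|$ for $k\ge1$. In particular, $\rho_k\to\bar\rho$ when $L<1$.
\end{theorem}
\begin{proof}
Since $\rho_{k+1}=\phi(\rho_k)$, this is \eqref{lip} with $t=\rho_k$.
\end{proof}

The practical estimate of \cite{HPXZ} is the geometric mean of the last $l\ge1$ residual ratios,
\begin{equation}\label{mean}
 \rho_k=\Bigg(\prod_{i=k-m+1}^{k}\frac{\|\bm r_i\|}{\|\bm r_{i-1}\|}\Bigg)^{1/m},\qquad m=\min\{k,l\},
\end{equation}
where $l=k$ is allowed. The induction used in \cite{HPXZ} can be run for all window lengths at once.

\begin{lemma}[{\cite[Lemma 2.4]{HPXZ}}]\label{lem:gd}
With the estimate \eqref{mean}, every ratio $\|\bm r_k\|/\|\bm r_{k-1}\|$ in Algorithm~\ref{alg:gd} lies in $[0,1-\mu]$.
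\end{lemma}
\begin{proof}
The first ratio is at most $\phi(0)=1-\mu$. If the first $k$ ratios lie in $[0,1-\mu]$, so does $\rho_k$, and the next ratio is at most $\phi(\rho_k)\le\max\{1-\mu,\rho_k\}=1-\mu$.
\end{proof}

For $l=1$, the same function controls the error of the estimate.

\begin{theorem}[{\cite[Theorem 2.5]{HPXZ}}]\label{thm:ratio}
Take $\rho_k=\|\bm r_k\|/\|\bm r_{k-1}\|$ in Algorithm~\ref{alg:gd}, and put $\epsilon_k=\rho_k-\bar\rho$ and $\eta=\frac{2}{L+\mu}-\frac{2}{1+\mu}$. Then
\[
 \epsilon_{k+1}\le
 \begin{cases}
 -\mu\epsilon_k,&\epsilon_k\le\eta,\\
 L\epsilon_k,&\epsilon_k>\eta.
 \end{cases}
\]
If $L\le\frac2{2-\mu}-\mu$, then $-\bar\rho\le\epsilon_k\le\eta$ for all $k$, so the first bound always applies.
\end{theorem}
\begin{proof}
We have $\epsilon_{k+1}\le\phi(\rho_k)-\bar\rho$. The condition $\epsilon_k\le\eta$ means $1+\rho_k\le\frac2{L+\mu}$. In that case the first entry in \eqref{phi} is the maximum, so $\phi(\rho_k)-\bar\rho=-\mu\epsilon_k$. Otherwise $\epsilon_k>\eta\ge0$, and \eqref{lip} gives the bound $L\epsilon_k$. Under the last hypothesis, Lemma~\ref{lem:gd} yields $1\le1+\rho_k\le2-\mu\le\frac2{L+\mu}$.
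\end{proof}

\begin{remark}
In \cite{HPXZ}, $\bar\rho$ is written as $\rho^*_{\texttt{GD}}+\delta_L$. Case~2 of Theorem~2.5 there prints the upper endpoint for $\epsilon_k$ as $\frac1{L+\mu}-\frac2{1+\mu}$, which fails for $A=I/2$. This is a misprint for $\eta$, the endpoint obtained in its proof.
\end{remark}

\subsection{Adaptive Accelerated Gradient Descent}
We now prove the main theorem, and afterwards consider the size of the residuals.

\subsubsection{Adaptive Nesterov Acceleration}\label{sec:nag}
The momentum $(1-\sqrt\mu)/(1+\sqrt\mu)$ equals $\hat\rho/(2-\hat\rho)$. Substituting an estimate for $\hat\rho$ gives Algorithm~\ref{alg:nag}.

\begin{algorithm}[H]
\caption{Adaptive NAG \cite{HPXZ}}\label{alg:nag}
\begin{algorithmic}[1]
\STATE Choose $\bm x_0$, and set $\bm x_1=\bm x_0+\bm r_0$ and $\rho_1=\|\bm r_1\|/\|\bm r_0\|$.
\FOR{$k=2,3,\dots$}
\STATE $\beta_k=\rho_{k-1}/(2-\rho_{k-1})$
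\STATE $\bm y_{k-1}=\bm x_{k-1}+\beta_k(\bm x_{k-1}-\bm x_{k-2})$
\STATE $\bm x_k=\bm y_{k-1}-\nabla f(\bm y_{k-1})$
\STATE Form an estimate $\rho_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\bm r_1=(I-A)\bm r_0$, we have $\rho_1\in[0,1-\mu]$. This is the only property of $\rho_1$ that we use. For $k\ge1$,
\begin{equation}\label{rec}
 \begin{pmatrix}\bm r_{k+1}\\ \bm r_k\end{pmatrix}
 =M(\beta_{k+1})\begin{pmatrix}\bm r_k\\ \bm r_{k-1}\end{pmatrix},
 \qquad
 M(\beta):=\begin{pmatrix}(1+\beta)(I-A)&-\beta(I-A)\\ I&0\end{pmatrix}.
\end{equation}
In an eigenbasis of $A$, the matrix $M(\beta)$ splits into $2\times2$ blocks, one for each eigenvalue $\lambda\in[\mu,1]$ of $A$. The characteristic polynomial of such a block is
\begin{equation}\label{char}
 z^2-(1+\beta)(1-\lambda)z+\beta(1-\lambda)=:(z-\theta)(z-\theta').
\end{equation}
Setting $z=0$ and $z=1$ gives
\begin{equation}\label{key}
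 \theta\theta'=\beta(1-\lambda),\qquad(1-\theta)(1-\theta')=\lambda.
\end{equation}
These two products locate the spectral radius.

\begin{lemma}\label{lem:nag}
If $0\le\beta\le1-\mu$, then $\hat\rho\le\rho(M(\beta))\le1-\mu$.
\end{lemma}
\begin{proof}
For $\lambda=\mu$, the second identity in \eqref{key} puts one root within distance $\sqrt\mu$ of $1$. This proves the lower bound.

Now let $\lambda$ be any eigenvalue of $A$. Nonreal roots are conjugate, so $|\theta|^2=\beta(1-\lambda)\le(1-\mu)^2$. Real roots are nonnegative, because their sum and product are. By \eqref{key} they lie on the same side of $1$ and have product less than $1$, so both belong to $[0,1)$. Hence $1-\theta\ge(1-\theta)(1-\theta')=\lambda\ge\mu$, and likewise for $\theta'$.
\end{proof}

\begin{theorem}[{\cite[Lemma 2.7 and Theorem 2.8]{HPXZ}}]\label{thm:nag}
Take $\rho_k=\rho(M(\beta_k))$ for $k\ge2$ in Algorithm~\ref{alg:nag}. Then $0\le\rho_k\le1-\mu$ for all $k\ge1$, and
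\begin{equation}\label{contract}
 0\le\rho_{k+1}-\hat\rho\le\frac{\rho_k-\hat\rho}{1+\mu}\qquad\text{for }k\ge2.
\end{equation}
In particular, $\lim_{k\to\infty}\rho_k=1-\sqrt\mu$.
\end{theorem}
\begin{proof}
If $\rho_k\in[0,1-\mu]$, then $0\le\beta_{k+1}\le\rho_k$. By Lemma~\ref{lem:nag} and induction, $\rho_k\in[\hat\rho,1-\mu]$ for every $k\ge2$.

Fix $k\ge2$ and let $\beta=\beta_{k+1}$. Since $4\beta/(1+\beta)^2=1-(1-\rho_k)^2$, the discriminant of \eqref{char} equals
\[
 (1+\beta)^2(1-\lambda)\big((1-\rho_k)^2-\lambda\big).
\]
This is nonpositive because $(1-\rho_k)^2\le\mu\le\lambda$. Thus both roots of every block have squared modulus $\beta(1-\lambda)$, and $\rho_{k+1}^2=\beta(1-\mu)$. Using $1-\mu=\hat\rho(2-\hat\rho)$, we obtain
\begin{equation}\label{exact}
 \rho_{k+1}^2-\hat\rho^2=\frac{\rho_k\,\hat\rho(2-\hat\rho)}{2-\rho_k}-\hat\rho^2
 =\frac{2\hat\rho\,(\rho_k-\hat\rho)}{2-\rho_k}.
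\end{equation}
Dividing by $\rho_{k+1}+\hat\rho\ge2\hat\rho>0$ and using $2-\rho_k\ge1+\mu$ gives \eqref{contract}.
\end{proof}

\begin{remark}
The formula $\rho_{k+1}^2=\beta_{k+1}(1-\mu)$ on $[\hat\rho,1-\mu]$ is also used in \cite{HPXZ}. The factor $1/(1+\mu)$ appears in Remark~2.9 of that paper, for $L=1$, after convergence has been established separately. Here the contraction itself proves convergence, for every $L\le1$.
\end{remark}

\subsubsection{Convergence of the Iterates}
The proofs of the theorems and lemmas of \cite{HPXZ} are now complete. That paper summarizes them as a comparison of the iterates with GD. For NAG this reading needs a further argument, since the spectral radii of varying matrices do not in general control their product. We supply one with a variant of the familiar potential-plus-kinetic energy of inertial methods. A Lyapunov approach is suggested in the conclusion of \cite{HPXZ}.

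\begin{proposition}\label{prop:iter}
If all estimates in Algorithm~\ref{alg:nag} lie in $[0,1-\mu]$, as they do in Theorem~\ref{thm:nag}, then $\|\bm r_k\|\le(1-\mu)^k\|\bm r_0\|$ for all $k\ge0$.
\end{proposition}
\begin{proof}
Let $\bm v$ be a unit eigenvector of $A$ with eigenvalue $\lambda$, and set
\[
 u_k=\frac{\bm v^T\bm r_k}{(1-\mu)^k},\qquad c=\frac{1-\lambda}{1-\mu},\qquad\tau=\frac{c}{1+\mu}.
\]
Then $0\le\tau\le c\le1$ and $\tau<1$. For $k\ge1$ define
\[
 E_k:=(1-\tau)u_k^2+\tau(u_k-u_{k-1})^2=(u_k-\tau u_{k-1})^2+\tau(1-\tau)u_{k-1}^2.
\]
By \eqref{rec}, $u_{k+1}$ is affine in $\beta_{k+1}$, which lies in $[0,\frac{1-\mu}{1+\mu}]$. So $E_{k+1}$ is convex in $\beta_{k+1}$ and is largest at an endpoint. At the left endpoint $u_{k+1}=cu_k$, and
\begin{equation}\label{left}
 E_{k+1}=\big((c-\tau)^2+\tau(1-\tau)\big)u_k^2\le(1-\tau)u_k^2,
\end{equation}
which is at most $E_k$. At the right endpoint $u_{k+1}=\tau(2u_k-u_{k-1})$, and
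\[
 E_{k+1}=\tau^2(u_k-u_{k-1})^2+\tau(1-\tau)u_k^2=\tau E_k.
\]
Hence $E_k$ is nonincreasing. Since $u_1=cu_0$, inequality \eqref{left} also holds for $k=0$. Therefore $(1-\tau)u_k^2\le E_k\le E_1\le(1-\tau)u_0^2$. Summing $u_k^2\le u_0^2$ over an orthonormal eigenbasis proves the claim.
\end{proof}

\section{Conclusion}\label{sec:conc}
The two limit theorems of \cite{HPXZ} rest on elementary facts. For GD, the update of the estimate is $L$-Lipschitz by the triangle inequality. For NAG, the values of the characteristic polynomial at $0$ and $1$ confine the estimates to $[1-\sqrt\mu,1-\mu]$, where the identity \eqref{exact} contracts their error. Both arguments give a geometric rate along with the limit.

Neither \cite{HPXZ} nor this work proves a convergence theorem for adaptive NAG driven by residual ratios, or for the adaptive heavy-ball method. Proposition~\ref{prop:iter} applies to the former as long as its estimates stay in $[0,1-\mu]$, which we do not claim they always do. Controlling excursions outside this interval is a natural next step.

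\end{document}
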